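# A short proof that the NI/G/NI/ND capacitated lot-sizing problem can be solved in $O(T^2)$ time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-item capacitated lot-sizing problem without backlogging, with non-increasing setup and unit production costs, non-negative linear holding costs and non-decreasing capacities. This problem is known to be solvable with $O(T^2)$ arithmetic operations, where $T$ is the number of periods. We give a short, self-contained proof. One exchange argument shows that, in a suitably chosen optimal plan, the starting inventory of a period is either zero or determined by its ending inventory. A double loop of $\frac12T(T+1)$ steps then solves the problem. With two more short lemmas we also obtain the correctness and running time of the geometric algorithm of Van den Heuvel and Wagelmans (2003). An appendix uses the same lemmas to lower the bound to $O(T\log T)$.

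*Keywords:* Capacitated lot-sizing; Dynamic programming; Exchange argument

## 1 Introduction

The capacitated lot-sizing problem (CLSP) asks for a cheapest way to meet known demands for one item over $T$ periods. Production in each period is bounded and incurs a setup cost and a cost per unit. Stock can be carried forward at a cost per unit, but demand cannot be postponed.

The CLSP is NP-hard (Florian et al., 1980). Bitran and Yanasse (1982) classified its special cases by the behavior over time of setup costs, holding costs, production costs and capacities. In the class NI/G/NI/ND these are non-increasing, general, non-increasing and non-decreasing, respectively. They solved this class in $O(T^4)$ time, and Chung and Lin (1988) lowered the bound to $O(T^2)$. Van den Heuvel and Wagelmans (2003, 2006) designed a geometric $O(T^2)$ algorithm that is faster in their experiments. Pochet and Wolsey (2010) gave a compact linear program that solves the class.

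Both proofs of the quadratic bound have several stages. Chung and Lin cut a plan into subplans at the periods with zero inventory. They apply the result of Bitran and Yanasse that a period with positive starting inventory may be taken to produce nothing or at capacity. They then show that certain candidate subplans suffice, and that these can be generated fast enough. (We follow the account in section 4.4 of Van den Heuvel and Wagelmans (2003).) Van den Heuvel and Wagelmans prove that the minimum cost functions are piecewise linear and monotone, and eliminate several types of line segments. They then show that segments are never replaced, and count the segments in two further lemmas. Their main result, Theorem 7 of the 2003 report, is that the geometric algorithm takes $O(T^2)$ time, with at most $\frac12T(T+1)$ segments considered.

Our proof looks at one period of one optimal plan at a time. A single exchange shows both that a period with positive starting inventory produces nothing or at capacity, and which of the two occurs. The resulting algorithm is verified by a direct induction, and its running time can be read from its loop bounds. We need no decomposition theorem, no minimum cost functions and no counting lemma.

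The ingredients have predecessors. Postponing production is the classical argument behind the property of Bitran and Yanasse, which Lemma 2 contains. Up to ties, the partial plans that our algorithm follows are the candidate subplans of Chung and Lin. As we recall it, Pochet and Wolsey also calculate such stock levels backwards. The backward pass over cumulative production is that of Van den Heuvel and Wagelmans, who build on Chen et al. (1994). Our contribution is the shorter derivation, together with the faster implementation in the appendix.

Section 2 states the problem and proves the exchange lemma. Section 3 completes the proof of the $O(T^2)$ bound. Section 4 proves the theorem for the geometric algorithm itself, including the count $\frac12T(T+1)$, and section 5 concludes. No lot-sizing result from the literature is used in the proofs.

## 2 An optimal plan for the NI/G/NI/ND problem

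### 2.1 Problem description

For $t=1,\dots,T$ we write

$$
\begin{aligned}
d_t,\ c_t&=\text{demand and capacity,}\\
K_t,\ p_t,\ h_t&=\text{setup cost, unit production cost and unit holding cost,}\\
x_t&=\text{amount produced,}\\
D_t,\ C_t,\ X_t&=\text{sums of } d_i,\ c_i,\ x_i \text{ over } i\le t \quad (D_0=C_0=X_0=0),\\
Inv_t&=X_t-D_t,\text{ the ending inventory.}
\end{aligned}
$$

All data are non-negative reals, $K_t$ and $p_t$ are non-increasing, and $c_t$ is non-decreasing. Arithmetic operations and comparisons take unit time. We assume that the instance is feasible, that is, $D_t\le C_t$ for all $t$. This can be checked in $O(T)$ time.

Substituting $Inv_t=X_t-D_t$ in the holding costs replaces $p_t$ by $p_t+\sum_{i\ge t}h_i$ and adds a constant to the objective. The new unit costs are still non-increasing and take $O(T)$ time to compute, so we may assume $h_t=0$. Producing more than $D_T$ never helps. With $P_t(0)=0$ and $P_t(x)=K_t+p_tx$ for $x>0$, the problem becomes

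$$
\min\ \sum_{t=1}^T P_t(x_t)\quad\text{s.t.}\quad 0\le x_t\le c_t,\quad X_t\ge D_t\quad(t=1,\dots,T),\qquad X_T=D_T. \tag{1}
$$

A feasible solution of (1) is called a *plan*. The plans form a compact set and the objective is lower semicontinuous, so the optimal plans form a non-empty compact set. Let $x^*$ be its lexicographically smallest element: minimize $x_1$, then $x_2$, and so on. Thus **every plan that is lexicographically smaller than $x^*$ is strictly more expensive.** Starred quantities refer to $x^*$.

### 2.2 Postponing production

**Lemma 1** *Let $s<t$, and suppose that $x^*_s>0$, $x^*_t<c_t$ and $m=\min\{Inv^*_s,\dots,Inv^*_{t-1}\}>0$. Then $x^*_t=0$ and $m<x^*_s$.*

**Proof** Move $\varepsilon=\min\{x^*_s,\ m,\ c_t-x^*_t\}>0$ units of production from period $s$ to period $t$. This gives a lexicographically smaller plan, which must be more expensive. Since $p_t\le p_s$, the increase comes from the setup costs. Hence period $t$ gains a setup and, since $K_t\le K_s$, period $s$ keeps its setup. In other words, $x^*_t=0$ and $\varepsilon<x^*_s$. Now $\varepsilon<x^*_s\le c_s\le c_t=c_t-x^*_t$, so $\varepsilon=m$. $\square$

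**Lemma 2** *If $X^*_{t-1}>D_{t-1}$, then*

$$
x^*_t=\begin{cases}c_t&\text{if } X^*_t-D_{t-1}>c_t,\\ 0&\text{otherwise.}\end{cases}
$$

**Proof** We have $X^*_t-D_{t-1}=Inv^*_{t-1}+x^*_t$. If $x^*_t=c_t$, this exceeds $c_t$, as claimed. If $x^*_t<c_t$, let $s$ be the last production period before $t$, which exists because $X^*_{t-1}>0$. Inventory does not rise in periods $s+1,\dots,t-1$, so Lemma 1 applies with $m=Inv^*_{t-1}$. It gives $x^*_t=0$ and $X^*_t-D_{t-1}=m<x^*_s\le c_t$. $\square$

## 3 Solving the NI/G/NI/ND problem in $O(T^2)$ time

### 3.1 The algorithm

By Lemma 2, each candidate for $X^*_t$ yields one candidate for $X^*_{t-1}$, and the only other possibility is $D_{t-1}$. The following algorithm maintains these candidates $a_v$, together with the costs $f_v$ of the later periods.

**Algorithm A**

```
a[T] := D[T];  f[T] := 0
For t = T, ..., 1 do
    a[t-1] := D[t-1];  f[t-1] := infinity
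    For v = t, ..., T do
        If a[v] - D[t-1] > c[t]
            then a[v] := a[v] - c[t];  f[v] := f[v] + P_t(c[t])
            else f[t-1] := min{ f[t-1], f[v] + P_t(a[v] - D[t-1]) }
Return f[0]
```

### 3.2 Correctness and time complexity

Call $(a,f)$ a *$t$-point*, with *level* $a$, if $a\ge D_t$ and periods $t+1,\dots,T$ can be planned feasibly at cost $f$, starting from $X_t=a$. An example is

$$
\pi_t=(X^*_t,z_t),\qquad\text{where } z_t=\sum_{i>t}P_i(x^*_i).
$$

No $t$-point with level $X^*_t$ costs less than $z_t$, for otherwise we could improve $x^*$. Note that $z_0$ is the optimal value.

**Theorem 3** *Algorithm A solves every feasible NI/G/NI/ND instance in $O(T^2)$ time and $O(T)$ space. Its inner step is executed $\frac12T(T+1)$ times.*

**Proof** We claim that at the start of iteration $t$ the pairs $(a_v,f_v)$ with $v\ge t$ and $f_v<\infty$ are $t$-points, and that $\pi_t$ is one of them. This holds for $t=T$. Iteration $t$ extends partial plans by producing $0$, $c_t$ or $a_v-D_{t-1}\le c_t$ units, and keeps all levels at least $D_{t-1}$. Its pairs of finite cost are therefore $(t-1)$-points.

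If $X^*_{t-1}>D_{t-1}$, Lemma 2 says precisely that the inner step turns $\pi_t$ into $\pi_{t-1}$. If $X^*_{t-1}=D_{t-1}$, then $X^*_t-D_{t-1}=x^*_t\le c_t$. So $\pi_t$ enters the else-branch and gives $f_{t-1}\le z_{t-1}$. Strict inequality is impossible, and hence $(a_{t-1},f_{t-1})=\pi_{t-1}$. This proves the claim. The second case applies to $t=1$, so $f_0=z_0$.

The time and space bounds are evident from the loops. To recover a plan, record the index $v(t)$ that attains $f_{t-1}$. Start with $t=1$ and replay iterations $v(t),\dots,t$ for pair $v(t)$ alone, which gives $x_{v(t)},\dots,x_t$. Repeat with $t:=v(t)+1$ until $t>T$. This takes $O(T)$ time. $\square$

### 3.3 Numerical example

Take $d=(2,4,3,2)$, $c=(4,5,6,6)$, $K=(12,10,9,8)$, $p=(3,2,2,1)$ and $h=0$, so that $D=(2,6,9,11)$. Table 1 shows the run of Algorithm A.

Table 1: The pairs $(a_v,f_v)$ after each iteration

| | $v=0$ | $v=1$ | $v=2$ | $v=3$ | $v=4$ |
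|---|---|---|---|---|---|
| $t=4$ | | | | (9, 10) | (11, 0) |
| $t=3$ | | | (6, 19) | (9, 10) | (11, 0) |
| $t=2$ | | (2, 37) | (6, 19) | (4, 30) | (6, 20) |
| $t=1$ | (0, 54) | (2, 37) | (2, 43) | (4, 30) | (2, 44) |

We find $v(1)=3$ and $v(4)=4$. The optimal plan is $x=(4,5,0,2)$, with cost 54.

## 4 The geometric algorithm

### 4.1 The algorithm

The algorithm of Van den Heuvel and Wagelmans (2003) assumes $d_t\le c_t$ for all $t$, and so do we from now on. As Bitran and Yanasse (1982) observed, this is no restriction. Put $D'_T=D_T$ and $D'_{t-1}=\max\{D_{t-1},D'_t-c_t\}$. By backward induction every plan satisfies $X_t\ge D'_t\ge D_t$, and in particular $D'_0=0$. Replacing $D$ by $D'$ in (1) therefore changes neither the plans nor their costs, while $0\le D'_t-D'_{t-1}\le c_t$.

The geometric algorithm stores the left end points of line segments, beginning with $(D_T,0)$. In iteration $t=T,\dots,1$ it *considers* the stored points $(a,f)$ with $a\le D_t+c_t$. Each of them generates the segment

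$$
X\mapsto f+K_t+p_t(a-X),\qquad a-c_t\le X<a.
$$

The algorithm forms the lower envelope of these segments over

$$
J_t=\{X:\ D_{t-1}\le X<D_t,\ X\le C_{t-1}\}
$$

and adds the left end points of its maximal pieces to the stored points. At the end it returns the cost stored at level 0. (The end point $C_{t-1}$ is allowed, as in section 4.1 of their report. The example above needs it for $t=2$.)

### 4.2 Correctness and time complexity

The geometric algorithm ignores levels outside $J_t$ and segments above the envelope. The next two lemmas justify these omissions.

**Lemma 4** *Assume $d_i\le c_i$ for all $i$. If $x^*_s>0$, then $X^*_{s-1}<D_s$.*

**Proof** Otherwise $Inv^*_s\ge x^*_s>0$. Inventory does not fall in a period with full production, and $Inv^*_T=0$. So there is a first period $t>s$ with $x^*_t<c_t$, and $\min\{Inv^*_s,\dots,Inv^*_{t-1}\}=Inv^*_s\ge x^*_s$. This contradicts Lemma 1. $\square$

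**Lemma 5** *If $(a,f)$ is a $t$-point with $a<X^*_t$, then $f+p_ta>z_t+p_tX^*_t$.*

**Proof** Put $X_i=\min\{X^*_i,a\}$ for $i\le t$, and complete the plan at cost $f$. This is feasible, because $a\ge D_t$ and no lot in periods $1,\dots,t$ grows. Those periods save at least $p_t(X^*_t-a)$. The new plan is lexicographically smaller than $x^*$ and hence more expensive, so $f-z_t>p_t(X^*_t-a)$. $\square$

We can now prove the main theorem of Van den Heuvel and Wagelmans for their own algorithm.

**Theorem 6** *The geometric algorithm solves every feasible NI/G/NI/ND instance, transformed so that $h_t=0$ and $d_t\le c_t$, in $O(T^2)$ time. It considers at most $T-t+1$ points in iteration $t$, and at most $\frac12T(T+1)$ in total.*

**Proof** By construction, the points stored at the start of iteration $t$ are $t$-points with distinct levels. We show by induction that $\pi_t$ is among them, which is clear for $t=T$. If $x^*_t=0$, then $\pi_{t-1}=\pi_t$. If $x^*_t>0$, Lemma 4 gives $X^*_{t-1}\in J_t$ and $X^*_t<D_t+c_t$. So $\pi_t$ is considered, and $\pi_{t-1}$ lies on its segment. By optimality, $\pi_{t-1}$ lies on the envelope.

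If $X^*_{t-1}=D_{t-1}$, the first piece begins at $\pi_{t-1}$. Otherwise $x^*_t=c_t$ by Lemma 2. Segments that start to the left of $X^*_{t-1}$ then come from levels $a<X^*_t$, and are strictly higher by Lemma 5. So again a piece begins at $\pi_{t-1}$. Hence $\pi_0=(0,z_0)$ is stored at the end. Pointers to the generating points yield an optimal plan.

For the count, let $W_t$ be the set of levels considered in iteration $t$. Let $\varphi_t$ be the update of Algorithm A: $\varphi_t(a)=a-c_t$ if $a-c_t>D_{t-1}$, and $\varphi_t(a)=a$ otherwise. We claim that

$$
W_{t-1}\subseteq\{D_{t-1}\}\cup\varphi_t(W_t). \tag{2}
$$

The segments are parallel and all extend to the right end of $J_t$. So a level added in iteration $t$ is either $D_{t-1}$ or $a-c_t>D_{t-1}$ for some $a\in W_t$. An older level $a\in W_{t-1}$ satisfies $a\le D_{t-1}+c_{t-1}\le D_{t-1}+c_t$, so $a\in W_t$ and $\varphi_t(a)=a$. This proves (2), and $|W_T|=1$ gives $|W_t|\le T-t+1$.

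New points lie to the left of old ones, so the stored list stays sorted and $W_t$ is an initial part of it. One scan of this part, keeping the running minimum of $f+p_ta$, finds the envelope. Iteration $t$ thus takes $O(|W_t|)$ time. $\square$

## 5 Conclusion

The quadratic bound for the NI/G/NI/ND problem follows from one exchange, applied to the lexicographically smallest optimal plan. Going back one period, each candidate for cumulative production is replaced by one other candidate, and a single new candidate appears. By (2), the geometric algorithm considers only a subset of these candidates, which explains its bound of $\frac12T(T+1)$ segments.

## A An $O(T\log T)$ implementation

This appendix is not needed for Theorems 3 and 6. It uses the fact that Algorithm A moves all affected points by the same vector, so that they can be moved as one block.

We know of no earlier subquadratic bound for the whole class. Feng et al. (2011) obtained $O(T\log T)$ for constant capacity. Deleting points by comparing slopes between neighbors is familiar from the uncapacitated problem (Wagelmans et al., 1992). Papadopoulos (2026) maintains dominance thresholds of neighbors in a balanced tree for a problem with quantity discounts.

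We use one standard fact (Aho et al., 1974, chapter 4). Lists of total length $n$, stored in the leaves of 2-3 trees, support insertion, deletion, splitting and concatenation in $O(\log n)$ time each. Node data that can be computed in constant time from a node's children are maintained within the same bound.

**Theorem 7** *Every feasible NI/G/NI/ND instance can be solved in $O(T\log T)$ time and $O(T)$ space.*

**Proof** Assume $h_t=0$ and $d_t\le c_t$. We maintain a list, initially $(D_T,0)$, with the following invariant. At the start of iteration $t$ it consists of $t$-points with strictly increasing levels, its first level is $D_t$, and it contains $\pi_t$.

If $d_t=0$, then $x^*_t=0$ by Lemma 4 and we leave the list unchanged. Otherwise $c_t\ge d_t>0$ and we perform three steps.

1. Delete the points with level at least $D_t+c_t$.
2. While two consecutive points $(a,f)$, $(b,g)$ have ratio $(f-g)/(b-a)\le p_t$, delete $(b,g)$.
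3. Split the list into the part $L$ with levels at most $D_{t-1}+c_t$ and the rest $R$. Let $(a,f)$ be the last point of $L$. The new list consists of the point $(D_{t-1},\,f+P_t(a-D_{t-1}))$, then $R$ translated by $(-c_t,P_t(c_t))$, then $L$.

Step 1 keeps $\pi_t$. This is clear if $X^*_t=0$. Otherwise let $s\le t$ be the last production period up to $t$. Then Lemma 4 gives $X^*_t=X^*_{s-1}+x^*_s<D_s+c_s\le D_t+c_t$. Step 2 keeps $\pi_t$ by Lemma 5. Both steps keep the first point, which belongs to $L$ because $d_t\le c_t$.

After step 2, $f+p_ta$ decreases along the list, and all levels exceed $D_{t-1}$. So the last point of $L$ attains the minimum in the else-branch of Algorithm A. Step 3 is therefore iteration $t$ of that algorithm applied to the remaining points, and the proof of Theorem 3 shows that it produces $(t-1)$-points including $\pi_{t-1}$. The translated levels lie strictly between $D_{t-1}$ and $D_t$, so the list stays sorted. The invariant is preserved, and the final list begins with $\pi_0$.

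Store the list in a 2-3 tree. Each leaf holds the vector from the preceding point to its own point, and the first leaf holds the point itself. Each node holds the sum of the vectors below it and the least of their ratios, where the first leaf has ratio $\infty$. In $O(\log T)$ time we can then read off a point, search for a level, or find a ratio that is at most $p_t$.

A deletion changes the vector of at most one other leaf. Step 3 needs one split, one concatenation and one insertion. Apart from the new leaf, it changes only the vectors of the first leaves of $L$ and $R$, and these follow from the end points of the two parts. At most $T+1$ points are ever created, so there are at most $T$ deletions. The total time is $O(T\log T)$.

Finally, label each point with the iteration that created it, and record the label chosen in step 3. A plan is then recovered as in Theorem 3, with zero production in the periods with $d_t=0$. $\square$
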